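\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sat}{\operatorname{sat}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{How Far Can the Copy Lemma Go? Limits of Linear Programming Bounds for Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for secret sharing can be obtained by putting instances of the Copy Lemma directly into a linear program, which then exploits non-Shannon type inequalities that nobody has written down. We prove limitations of this technique that hold for every access structure on $n$ parties.

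A program with $t$ applications of the Copy Lemma or the Ahlswede--K\"orner lemma, each involving any number of variables, certifies an information ratio of at most $2^t n$. If the number of applications is unlimited but they are nested to depth at most $D$, it certifies at most $n^{D+1}$, and an exponential lower bound needs depth $\Omega(n)$. These statements remain true when the symmetries of the access structure are imposed on the original variables. For a single program without symmetry constraints, we also show that $t$ applications of the Copy Lemma multiply the Shannon bound by at most a factor depending only on $t$, and that $t$ common informations certify at most $2^{O(t)}n$.
\end{abstract}

\section{Introduction}

The entropies of the sub-tuples of a tuple of random variables form a monotone submodular function. This fact is the content of the \emph{Shannon type} inequalities. Since the work of Zhang and Yeung \cite{zy} we know that entropies obey further linear constraints. The standard tool for finding them is the Copy Lemma \cite{dfz}: one adds conditionally independent clones of some variables and applies Shannon type inequalities to the larger tuple. See \cite{csirmaz-survey} for a recent exposition.

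A major motivation for this search is secret sharing. Some access structures on $n$ parties are conjectured to require exponentially large shares. For linear schemes this is a theorem, even with long secrets \cite{khazaei}. For general schemes, the best published lower bound on the information ratio that we know of is $\Omega(n)$ \cite{williamson}. Csirmaz \cite{csirmaz} showed that Shannon type inequalities cannot give more than $n$. Beimel and Orlov \cite{bo} extended the linear ceiling to all inequalities in at most five variables and to the other inequalities known at the time. Mart\'{\i}n, Padr\'o, and Yang \cite{mpy} proved a polynomial ceiling for inequalities in any fixed number of variables, and a cubic one for the rank inequalities that follow from two common informations.

A more recent technique is not covered by these results. Farr\`as, Kaced, Mart\'{\i}n, and Padr\'o \cite{fkmp} inserted the auxiliary variables themselves into the linear program, using the Ahlswede--K\"orner lemma and common informations. G\"urp{\i}nar and Romashchenko \cite{gr} did the same with the Copy Lemma and combined it with symmetry constraints. A single copy constrains all subsets of the tuple over which it is made, so its consequences may involve all the parties, and no list of these consequences is available. The technique has improved many bounds for small access structures. It is natural to ask what it can do for large ones.

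In this paper we bound its power. As a warm-up, we show that $t$ applications of the Copy Lemma or the Ahlswede--K\"orner lemma never give more than $2^t n$ (Theorem~\ref{th:steps}). Our main result (Theorem~\ref{th:depth}) puts no restriction on the number of these applications or on the size of the linear program. It says that if the applications are nested to depth at most $D$, then the bound obtained is at most
\[
\binom{n-1}{0}+\binom{n-1}{1}+\dots+\binom{n-1}{D+1}.
\]
Thus a superlinear bound needs an unbounded number of applications, a superpolynomial bound needs unbounded depth, and an exponential bound needs linear depth. Symmetry constraints on the original variables do not change these conclusions.

We add two results on a single program without symmetry constraints. For each individual access structure, $t$ applications of the Copy Lemma improve the Shannon bound by a factor of at most $2^{2^t-1}$ (Theorem~\ref{th:relative}). A program with $t$ common informations gives at most $2^{O(t)}n$ (Theorem~\ref{th:ci}), so it needs $\Omega(n)$ of them to recover the known exponential bound for linear schemes.

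To prove such statements we have to construct feasible solutions of linear programs that we cannot inspect. For the main result we adapt the predimension and amalgamation method of Hrushovski \cite{hrushovski} from model theory. The new difficulty is to control the many independent copies of the secret that a program creates.

\subsection*{Notation:}
For a set function $f$ we write $f(A|B)=f(A\cup B)-f(B)$ and $I_f(A;B|C)=f(A|C)-f(A|B\cup C)$. We omit the braces around singletons. A \emph{polymatroid} is a monotone submodular function on the subsets of a finite set with $f(\emptyset)=0$. Monotonicity and submodularity together are equivalent to $I_f(u;v|K)\ge0$ for all sets $K$ and all elements $u,v$ (possibly $u=v$). The expression $[\,\cdot\,]$ is $1$ if the condition inside holds and $0$ otherwise.

The set of parties is $P=\{1,\dots,n\}$, the index $0$ denotes the secret, and $E_0=\{0\}\cup P$. An \emph{access structure} is an upward closed family $\Gamma$ of subsets of $P$ with $\emptyset\notin\Gamma$ and $P\in\Gamma$. A polymatroid on a set containing $E_0$ \emph{realizes} $\Gamma$ if $f(0|A)=[A\notin\Gamma]$ for all $A\subseteq P$. In particular, $f(0)=1$.

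\section{Copy Lemma and Linear Programs}

The Copy Lemma says that any jointly distributed tuples $(X,Y,Z)$ can be supplemented with a tuple $Z'$ such that $(X,Z')$ is distributed as $(X,Z)$, and $Z'$ is independent of $(Y,Z)$ given $X$. We need only the resulting constraints on entropies.

A \emph{program} is a finite sequence of steps that starts from the set of variables $E_0$. Each step adds new variables to the current set $E$ and imposes linear equations on an unknown set function $f$. There are three kinds of steps.

\begin{itemize}
\item A \emph{copy step} has arguments $X,Z_1,\dots,Z_k\subseteq E$, with any $k$. It adds variables $z_1,\dots,z_k$ and the equations
\begin{align*}
f(A\cup\{z_j:j\in J\})&=f\Big(A\cup\bigcup_{j\in J}Z_j\Big),\\
I_f(\{z_1,\dots,z_k\};E|X)&=0,
\end{align*}
for all $A\subseteq X$ and $J\subseteq\{1,\dots,k\}$.
\item An \emph{AK step} has arguments $X,Z\subseteq E$. It adds a variable $z$ and the equations $f(z|X)=0$ and $f(A|z)=f(A|Z)$ for all $A\subseteq X$.
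\item A \emph{common information step} has arguments $X,Z\subseteq E$. It adds a variable $z$ and the equations $f(z|X)=f(z|Z)=I_f(X;Z|z)=0$.
\end{itemize}
In the first two cases we call $X$ the \emph{base} of the step. Copy steps and AK (Ahlswede--K\"orner) steps are valid for almost entropic polymatroids, and common information steps are valid for linear ones; see \cite{bfp}. Common informations will appear only in Section~\ref{sec:ci}.

A \emph{solution} of a program $\Pi$ is a polymatroid on all its variables that satisfies all its equations. We define $\val(\Gamma,\Pi)$ as the minimum of $\max_{i\in P}f(i)$ over the solutions $f$ that realize $\Gamma$. This is the lower bound on the information ratio certified by $\Pi$. For the empty program it is the Shannon bound, denoted $\kappa(\Gamma)$. The \emph{symmetry constraints} of \cite{gr} are the equations $f(\pi A)=f(A)$, where $A\subseteq E_0$ and $\pi$ is a permutation of $P$ that preserves $\Gamma$.

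The variables in $E_0$ have \emph{depth} $0$. The depth of a step, and of the variables it adds, is one plus the largest depth of a variable in its arguments. The depth of a program is the largest depth of a step.

\begin{example}
The program used in \cite{gr} for the V\'amos matroid has two copy steps and depth $1$. The one used there for the Ingleton score has three steps and depth $3$. A book extension \cite{book} has depth $1$, whatever its number of pages.
\end{example}

\begin{claim}\label{claim:order}
Sorting the steps of a program of copy and AK steps by depth does not change its set of solutions.
\end{claim}
\begin{IEEEproof}
Let step $j$ have base $X_j$ and add the set $Y_j$ to $E_{j-1}$, and let $E_t$ be the final set of variables. Only the equations $I_f(Y_j;E_{j-1}|X_j)=0$ depend on the order. For an AK step this equation follows from $f(z|X)=0$, so we may impose it on all steps. By the chain rule,
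\[
\sum_j I_f(Y_j;E_{j-1}|X_j)=f(E_0)+\sum_j f(Y_j|X_j)-f(E_t).
\]
The terms on the left are nonnegative, and the right-hand side does not depend on the order.
\end{IEEEproof}

\section{Predimensions and Gluing}\label{sec:models}

In this section we describe the combinatorial objects from which our solutions are obtained. Fix an access structure $\Gamma$ and a number $w\ge0$. A \emph{model} $\M$ consists of
\begin{itemize}
\item a finite set $N$, partitioned into a set $V$ of \emph{shares} and a set $\Sigma$ of \emph{secrets};
\item a list of \emph{sheets}, which are injective maps $\ell:E_0\to N$ with $\ell(0)\in\Sigma$ and $\ell(P)\subseteq V$;
\item a \emph{weight} $\beta(R)\ge0$ for each nonempty $R\subseteq N$.
\end{itemize}
A sheet should be thought of as one run of the secret sharing scheme. A \emph{key} is a pair $(\ell(A),\ell(0))$, where $\ell$ is a sheet and $A\in\Gamma$. For $S\subseteq N$, let $\sat(S)$ be $S$ together with all secrets $\sigma$ that have a key $(U,\sigma)$ with $U\subseteq S$. We call $S$ \emph{saturated} if $\sat(S)=S$. The set $\sat(S)$ is always saturated, and so is an intersection of saturated sets.

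The \emph{predimension} $\delta$ and the \emph{rank} $\rho$ are defined by
\begin{align*}
\delta(S)&=w\,|S\cap V|+|S\cap\Sigma|-\sum_{\emptyset\ne R\subseteq S}\beta(R),\\
\rho(S)&=\min\{\delta(S'):\ S\subseteq S'\subseteq N,\ S'\text{ saturated}\}.
\end{align*}
A set $X$ is \emph{closed} if it is saturated and $\rho(X)=\delta(X)$. Every $S$ lies in a closed set of the same rank, namely any $S'$ that attains the minimum.

Let $A$ and $B$ be saturated. The secrets in $\sat(A\cup B)\setminus(A\cup B)$ are called \emph{new}. A set $R\subseteq A\cup B$ is \emph{crossing} if it lies neither in $A$ nor in $B$. A model is \emph{sound} if, for all saturated $A$ and $B$, the number of new secrets is at most the total weight of the crossing sets. Increasing the weights preserves soundness.

\begin{lemma}\label{lem:rank}
In a sound model, $\rho$ is monotone and submodular. Moreover, if $X$ is closed and $S$ is saturated, then $\delta(S)\ge\delta(S\cap X)$.
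\end{lemma}
\begin{IEEEproof}
For saturated $A$ and $B$, the total weight of the crossing sets equals $\delta(A)+\delta(B)-\delta(A\cup B)-\delta(A\cap B)$. Adding a new secret to a set raises $\delta$ by at most $1$. Hence
\begin{equation}\label{eq:sub}
\delta(\sat(A\cup B))+\delta(A\cap B)\le\delta(A)+\delta(B).
\end{equation}
Monotonicity of $\rho$ is clear. Submodularity follows by applying \eqref{eq:sub} to the sets that attain the two minima. For the last statement, apply \eqref{eq:sub} to $S$ and $X$, and use $\delta(\sat(S\cup X))\ge\rho(X)=\delta(X)$.
\end{IEEEproof}

\begin{example}[the initial model]\label{ex:initial}
Let $b\ge1$ and $q\ge2$ be integers. The model $\M(b,q)$ has $V=P$, $\Sigma=\{0\}$, and the identity as its only sheet. Each $R\subseteq P$ with $2\le|R|\le q$ has weight $b$, all other weights are zero, and
\[
w=b\sum_{j=1}^{q-1}\binom{n-1}{j}.
\]
This is the total weight of the sets containing a given party, so $\delta$ is monotone and $\rho(S)=\delta(\sat(S))$. We denote this rank function by $f_{b,q}$. For $A\subseteq P$,
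\[
f_{b,q}(A)=w|A|-b\sum_{j=2}^{q}\binom{|A|}{j}+[A\in\Gamma],
\]
and $f_{b,q}(A\cup0)$ is given by the same formula with the last term replaced by $1$. Thus $f_{b,q}(0|A)=[A\notin\Gamma]$, the symmetry constraints hold, and $f_{b,q}(i)\le w+1$ for $i\in P$. The function $f_{1,2}$ is a variant of the one in \cite{csirmaz}; scaled and higher-degree relatives appear in \cite{bo,mpy}.
\end{example}

Next we define a \emph{round of gluing with $m$ pages}. Take saturated sets $X_1,\dots,X_m$ in a model $\M$. For each $i$, take a model $\M_i$ that differs from $\M$ only in its weights $\beta_i$, where $\beta_i\ge\beta$ everywhere and $\beta_i=\beta$ on the subsets of $X_i$. Let $\varphi_i:N\to N_i$ be a bijection that fixes $X_i$ pointwise and sends the other elements to fresh ones, different for different $i$. We put $\M_0=\M$, $N_0=X_0=N$, and $\varphi_0=\mathrm{id}$. Then $N_i\cap N_j=X_i\cap X_j$ for $i\ne j$.

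The new model $\M^+$ has the ground set $N^+=N_0\cup\dots\cup N_m$. The maps $\varphi_i$ send shares to shares and secrets to secrets, and the sheets are all the maps $\varphi_i\circ\ell$. The weight of $\varphi_i(R)$ is $\beta_i(R)$, which is consistent on the overlaps. All other sets have weight zero.

For $S\subseteq N^+$, put $S_i=\varphi_i^{-1}(S\cap N_i)$. Then $S$ is saturated if and only if all $S_i$ are saturated in $\M$. If $T\subseteq N$ is saturated and $S=\varphi_i(T)$, then $S_j=T\cap X_i\cap X_j$ for $j\ne i$, so $S$ is saturated too. It follows that
\begin{equation}\label{eq:sat}
\sat^+(\varphi_i(T))=\varphi_i(\sat(T))
\end{equation}
for all $T\subseteq N$ and $0\le i\le m$. We write $\delta_i,\rho_i$ and $\delta^+,\rho^+$ for the predimensions and ranks of $\M_i$ and $\M^+$.

\begin{lemma}\label{lem:glue}
Suppose that $\M$ is sound and that each $X_i$, $i\ge1$, is closed both in $\M$ and in $\M_i$. Then
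\begin{itemize}
\item[(a)] $\rho^+(\varphi_i(T))=\rho_i(T)$ for all $T\subseteq N$ and $0\le i\le m$;
\item[(b)] $\rho^+(N^+)=\rho^+(N)+\sum_{i=1}^m\rho^+(N_i|X_i)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
An element or a set of positive weight that does not lie in $N$ lies in exactly one $N_j$. Therefore
\begin{equation}\label{eq:glue}
\delta^+(S)=\delta(S_0)+\sum_{j=1}^m\big(\delta_j(S_j)-\delta(S\cap X_j)\big).
\end{equation}
Let $S$ be saturated. Lemma~\ref{lem:rank} applied to $\M_j$ shows that each term of the sum is nonnegative. Applied to $\M$, it gives $\delta(S_0)\ge\delta(S\cap X_j)$. Hence $\delta^+(S)\ge\delta_i(S_i)$ for every $i\ge0$, and so $\rho^+(\varphi_i(T))\ge\rho_i(T)$.

Conversely, if $T'\supseteq T$ is saturated, then $\varphi_i(T')$ is saturated and has predimension $\delta_i(T')$. This proves (a).

By (a), $\rho^+(N_i|X_i)=\delta_i(N)-\delta(X_i)$. So (b) is the case $S=N^+$ of \eqref{eq:glue}.
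\end{IEEEproof}

\begin{lemma}\label{lem:run}
Let $\Pi$ be a program of copy and AK steps of depth $D$, with $m_k$ steps of depth $k$. Suppose that, for $0\le k\le D$, every model obtained from $\M(b,q)$ by $k$ rounds of gluing with $m_1,\dots,m_k$ pages is sound. Then $f_{b,q}$ extends to a solution of $\Pi$.
\end{lemma}
\begin{IEEEproof}
By Claim~\ref{claim:order} we may assume that the steps are sorted by depth. We represent each variable $x$ by a subset $\hat x$ of the current model. For a set of variables $A$ we put $\hat A=\bigcup_{x\in A}\hat x$ and $f(A)=\rho(\hat A)$. We start with $\M(b,q)$ and $\hat x=\{x\}$.

All steps of the same depth are performed in one round, with one page per step. Consider the $i$-th of them, with base $X$. Let $X_i\supseteq\hat X$ be closed with $\rho(X_i)=\rho(\hat X)$. Then conditioning on $X_i$ is the same as conditioning on $\hat X$.

For a copy step, let $\M_i=\M$ and $\hat z_j=\varphi_i(\hat Z_j)$.

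For an AK step we make a copy and remove its private part, as in \cite{kaced,mc}. Let $\alpha=\rho(\hat Z|X_i)$ and $\hat z=\varphi_i(\hat Z)$. If $\alpha=0$, let $\M_i=\M$. Otherwise $\hat Z\not\subseteq X_i$, and we obtain $\M_i$ by adding $\alpha$ to the weight of $\hat Z$. In both cases
\begin{equation}\label{eq:ak}
\rho_i(T)=\min\{\rho(T),\ \rho(T\cup\hat Z)-\alpha\}.
\end{equation}
In particular $\rho_i(X_i)=\rho(X_i)$, so $X_i$ is closed in $\M_i$.

Now glue the pages. By Lemma~\ref{lem:glue}(a), the ranks of old sets do not change. So the earlier equations remain valid and $\rho^+(\emptyset)=0$. Since $\M^+$ is sound, $\rho^+$ is a polymatroid.

The first group of equations of a copy step follows from Lemma~\ref{lem:glue}(a), because $\varphi_i$ fixes $\hat X$. For the independence equation, compare Lemma~\ref{lem:glue}(b) with the chain rule. Each of the inequalities $\rho^+(N_i|N_0\cup\dots\cup N_{i-1})\le\rho^+(N_i|X_i)$ must be an equality. Hence the variables of the $i$-th step are independent of all earlier ones given the base.

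For an AK step, Lemma~\ref{lem:glue}(a) and \eqref{eq:ak} give $f(A\cup z)=f(A\cup Z)-\alpha$ for all $A\subseteq X$. Hence $f(A|z)=f(A|Z)$ and $f(z|X)=f(Z|X)-\alpha=0$.
\end{IEEEproof}

It remains to choose $b$ and $q$ so that the models stay sound. We will use two observations.
\begin{itemize}
\item[(O1)] In a model obtained from $\M(b,q)$ by gluing, every $R\subseteq\ell(P)$ with $2\le|R|\le q$ has weight at least $b$, for every sheet $\ell$.
\item[(O2)] Let $\sigma$ be new for saturated sets $A$ and $B$. Then it has a key $(U,\sigma)$ with $U\subseteq A\cup B$, and $U$ lies neither in $A$ nor in $B$. So there are distinct $u\in U\setminus A$ and $v\in U\setminus B$. Every $R$ with $\{u,v\}\subseteq R\subseteq U$ is crossing.
\end{itemize}

\section{A Warm-Up: Programs with Few Steps}

\begin{theorem}\label{th:steps}
For every access structure $\Gamma$ on $n$ parties and every $t\ge0$, there is a polymatroid $f$ on $E_0$ that realizes $\Gamma$, satisfies the symmetry constraints, extends to a solution of every program that consists of at most $t$ copy and AK steps, and has
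\[
\max_{i\in P}f(i)\le 2^t(n-1)+1.
\]
\end{theorem}
\begin{IEEEproof}
Take $b=2^t$ and $q=2$. A round with $m$ pages multiplies the number of secrets by at most $m+1\le2^m$. So all models in Lemma~\ref{lem:run} have at most $2^t$ secrets. If a pair of saturated sets has a new secret, then by (O1) and (O2) there is a crossing pair $\{u,v\}$ of weight at least $2^t$. Hence these models are sound, and $f=f_{b,q}$ has the required properties.
\end{IEEEproof}

\begin{remark}\label{rem:uniform}
The polymatroid $f$ does not depend on the program. So the bound also holds for any number of such programs that share only the original coordinates, as in \cite{chang}. For the same reason, $f$ satisfies every information inequality derivable with at most $t$ copy and AK steps, with arbitrary subsets of $E_0$ substituted for its variables.
\end{remark}

\begin{remark}
Williamson \cite{williamson} gives access structures with $\kappa(\Gamma)\ge n/6+1/2$ for all $n\ge9$ divisible by $3$. So for every fixed $t$, the largest bound that $t$ steps can certify is $\Theta(n)$.
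\end{remark}

\begin{remark}
The proof uses only the number of secrets. If every base contains the variable $0$ or a set from $\Gamma$, then no second secret ever appears. In this case $b=1$ suffices, and $\val(\Gamma,\Pi)\le n$ for any number of steps.
\end{remark}

\section{Programs of Bounded Depth}

We now allow arbitrarily many steps. For instance, a program of depth $1$ may copy the whole scheme any number of times over each of the $2^{n+1}$ subsets of $E_0$. The table lists the known ceilings and the new ones.

\medskip
\begin{center}
\begin{tabular}{r|l|l}
\cite{csirmaz}, 1997 & Shannon type inequalities & $n$\\
\cite{bo}, 2011 & at most five variables & $O(n)$\\
\cite{mpy}, 2016 & a fixed number of variables & $n^{O(1)}$\\
\cite{mpy}, 2016 & two common informations & $O(n^3)$\\
this paper & $t$ copy and AK steps & $2^t n$\\
this paper & copy and AK steps, depth $D$ & $n^{D+1}$
\end{tabular}
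\end{center}
\medskip

The number of secrets is now unbounded, so one crossing pair cannot pay for all new secrets. We will find a separate small crossing set for each of them. The next lemma shows that a few elements of a key suffice to identify its secret.

\begin{lemma}\label{lem:signature}
Let a model be obtained from $\M(b,q)$ by $k$ rounds of gluing, with any numbers of pages. Then there is a linear order on its secrets with the following property. For every key $(U,\sigma)$ there is a set $U^*\subseteq U$ with $|U^*|\le k$ such that every key $(U',\sigma')$ with $U'\supseteq U^*$ has $\sigma'\ge\sigma$.
\end{lemma}
\begin{IEEEproof}
We call $U^*$ a \emph{signature} of the key. For $k=0$ there is one secret, and we take $U^*=\emptyset$.

Suppose that the statement holds for $\M$, and consider $\M^+$. Let $\pi:N^+\to N$ be the map that equals $\varphi_i^{-1}$ on $N_i$. It is well defined, fixes $N$, and sends keys to keys. We order the secrets of $\M^+$ by their images under $\pi$. Within each fiber of $\pi$ we put the element of $N$ first and order the rest arbitrarily.

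Every key of $\M^+$ has the form $(\varphi_i(U),\varphi_i(\sigma))$ for a key $(U,\sigma)$ of $\M$, with signature $U^*$. There are two cases.

\emph{Case 1: $U\subseteq X_i$} (this includes $i=0$). Then $\sigma\in X_i$, since $X_i$ is saturated. So the key is $(U,\sigma)$ itself, and we keep its signature. If a key $(U',\sigma')$ of $\M^+$ has $U'\supseteq U^*$, then $\pi(U')\supseteq U^*$, so $\pi(\sigma')\ge\sigma$. As $\sigma$ is first in its fiber, we get $\sigma'\ge\sigma$.

\emph{Case 2: there is an $x\in U\setminus X_i$.} We take $\varphi_i(U^*\cup\{x\})$ as the signature. The element $\varphi_i(x)$ lies in no $N_j$ with $j\ne i$. So a key that contains the signature has the form $(\varphi_i(U'),\varphi_i(\sigma'))$ for a key $(U',\sigma')$ of $\M$ with $U'\supseteq U^*$. Then $\sigma'\ge\sigma$, and hence $\varphi_i(\sigma')\ge\varphi_i(\sigma)$.
\end{IEEEproof}

\begin{theorem}\label{th:depth}
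For every access structure $\Gamma$ on $n$ parties and every $D\ge0$, there is a polymatroid $f$ on $E_0$ that realizes $\Gamma$, satisfies the symmetry constraints, extends to a solution of every program of copy and AK steps of depth at most $D$, and has
\[
\max_{i\in P}f(i)\le\sum_{j=0}^{D+1}\binom{n-1}{j}\le n^{D+1}.
\]
\end{theorem}
\begin{IEEEproof}
Take $b=1$ and $q=D+2$, so that $w+1$ is the stated sum. By Lemma~\ref{lem:run}, it is enough to show that every model obtained in at most $D$ rounds is sound.

Let $A$ and $B$ be saturated. For each new secret $\sigma$, take a key $(U_\sigma,\sigma)$ and elements $u_\sigma,v_\sigma$ as in (O2). Let $U_\sigma^*$ be a signature of this key, and put
\[
R_\sigma=U_\sigma^*\cup\{u_\sigma,v_\sigma\}.
\]
This set is crossing, lies in a sheet, and has between $2$ and $D+2$ elements. By (O1), its weight is at least $1$.

If $R_\sigma=R_\tau$, then $U_\tau\supseteq U_\sigma^*$ and $U_\sigma\supseteq U_\tau^*$. Lemma~\ref{lem:signature} gives $\tau\ge\sigma$ and $\sigma\ge\tau$. So distinct new secrets have distinct crossing sets, and the model is sound.
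\end{IEEEproof}

\begin{remark}
If $D+1\le\varepsilon n$ with $\varepsilon\le1/2$, then the sum in Theorem~\ref{th:depth} is at most $2^{H_2(\varepsilon)n}$, where $H_2$ is the binary entropy. So a lower bound $2^{\Omega(n)}$ requires depth $\Omega(n)$, however large the linear program is.
\end{remark}

\section{The Gain over the Shannon Bound}

The previous theorems say little about access structures with a small Shannon bound. The main examples are ports of matroids, such as the V\'amos matroid, for which $\kappa(\Gamma)=1$. In this section we prove a bound that does not involve $n$.

\begin{theorem}\label{th:relative}
Let $f_0$ be a polymatroid on $E_0$ that realizes $\Gamma$, and let $\Pi$ consist of $t$ copy steps. Then $\Pi$ has a solution $f$ that realizes $\Gamma$ and satisfies $f(A)\le2^{2^t-1}f_0(A)$ for all $A\subseteq P$. In particular,
\[
\val(\Gamma,\Pi)\le 2^{2^t-1}\,\kappa(\Gamma).
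\]
\end{theorem}

We use the sheets and keys of Section~\ref{sec:models} but ignore the weights. Start from $N^0=E_0$ with one sheet. Perform step $j$ as a round with one page, glued along $X_j=\sat(\hat X)$, where $X$ is the base of the step. Represent the new variables as in Lemma~\ref{lem:run}. This gives sets $N^j=N^{j-1}\cup\varphi_j(N^{j-1})$ for $1\le j\le t$. If a polymatroid $F$ on $N^t$ satisfies
\begin{equation}\label{eq:full}
\begin{aligned}
F(\varphi_j(S))&=F(S)\quad\text{for all }S\subseteq N^{j-1},\\
F(N^j)&=2F(N^{j-1})-F(X_j)
\end{aligned}
\end{equation}
for all $j$, then $f(A)=F(\hat A)$ is a solution of $\Pi$.

Let $\mathcal{L}_j$ be the list of the $2^{t-j}$ embeddings $N^j\to N^t$ obtained by choosing either the inclusion or $\varphi_k$ at each step $k>j$. Thus $\mathcal{L}_0$ is the list of sheets. For an embedding $\psi$, put $(\psi_*h)(S)=h(\psi^{-1}(S))$. We write $h'\succeq h$ if $h'-h$ is a polymatroid.

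For a set $U$, put $(R_Uh)(S)=h(S\cap U)$. A \emph{padding of size $c$} is a sum of $c$ operators $R_U$, at least one of which is the identity. Since $R_UR_W=R_{U\cap W}$, paddings commute, and their sizes multiply under composition. Also $\Phi h\succeq h$ for every padding $\Phi$ and polymatroid $h$.

\begin{lemma}\label{lem:pad}
For $0\le j\le t$ there is a padding $\Phi_j$ on $N^j$, of size $2^{2^{t-j}-1}$, with the following property. For every polymatroid $h$ on $N^j$, the function $\Phi_jh$ extends to a polymatroid $G$ on $N^t$ that satisfies \eqref{eq:full} for the steps $j+1,\dots,t$, and $G\succeq\sum_{\psi\in\mathcal{L}_j}\psi_*h$.
\end{lemma}
\begin{IEEEproof}
For $j=t$ we take the identity. Given $\Phi_j$ of size $c$, we construct $\Phi_{j-1}$ of size $2c^2$. Write $N=N^{j-1}$ and $X=X_j$. Let $\tau$ be the involution of $N^j$ that exchanges $x$ and $\varphi_j(x)$ for $x\in N$. Obtain $\bar\Phi_j$ from $\Phi_j$ by replacing each $R_U$ with $R_{\tau U}$. As paddings commute, $\Psi=\Phi_j\bar\Phi_j$ is invariant under this replacement.

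For a polymatroid $h$ on $N$, put $\tilde h(S)=h(S\cap N)+h(\tau S\cap N)$. Apply the induction hypothesis to the polymatroid $\bar\Phi_j\tilde h$. We get an extension $G$ of $\Psi\tilde h$ with
\[
G\succeq\sum_{\psi\in\mathcal{L}_j}\psi_*\tilde h=\sum_{\psi\in\mathcal{L}_{j-1}}\psi_*h.
\]
Let $\Psi'$ be the padding on $N$ obtained from $\Psi$ by replacing each $R_U$ with $R_{U\cap N}$, and let $h'=\Psi'h$. By the invariance of $\Psi$,
\[
G(S)=h'(S\cap N)+h'(\tau S\cap N)\quad\text{for }S\subseteq N^j.
\]
This function is $\tau$-invariant. Moreover, $G(N^j)=2h'(N)$, $G(N)=h'(N)+h'(X)$, and $G(X)=2h'(X)$. So \eqref{eq:full} holds for step $j$. The restriction of $G$ to $N$ is $h'+R_Xh'$, and we take $\Phi_{j-1}=(R_N+R_X)\Psi'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:relative}]
Apply Lemma~\ref{lem:pad} with $j=0$ to $h(A)=f_0(A|0)$. Note that $f_0(A)=h(A)+[A\in\Gamma]$ for $A\subseteq P$. Let $s(S)$ be the number of secrets in $\sat(S)$, and put $F=G+s$. The function $s$ satisfies \eqref{eq:full}, by \eqref{eq:sat} and because each $X_j$ is saturated. Hence so does $F$.

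To see that $F$ is a polymatroid, it is enough to check that the monotone function $s+\sum_{\ell\in\mathcal{L}_0}\ell_*h$ is submodular. For $A,B\subseteq N^t$, the quantity $s(A\cup B)+s(A\cap B)-s(A)-s(B)$ is at most the number of secrets in $\sat(A\cup B)$ outside $\sat(A)\cup\sat(B)$. Each such secret is $\ell(0)$ for a sheet $\ell$ such that $A'=\ell^{-1}(A)$ and $B'=\ell^{-1}(B)$ are subsets of $P$ that are not in $\Gamma$, while $A'\cup B'\in\Gamma$. Submodularity of $f_0$ gives
\[
h(A')+h(B')-h(A'\cup B')-h(A'\cap B')\ge1.
\]
Distinct secrets use distinct sheets, so submodularity follows.

On $E_0$ we have $F=\Phi_0h+s$, and $\Phi_0h$ does not depend on the element $0$. So $F$ realizes $\Gamma$. For $A\subseteq P$ and $c=2^{2^t-1}$, we get $F(A)\le c\,h(A)+[A\in\Gamma]\le c\,f_0(A)$.
\end{IEEEproof}

For example, a single copy step certifies at most $2$ for a port of any matroid. The next proposition shows that the factor in the first statement of Theorem~\ref{th:relative} must grow at least exponentially with $t$. It concerns the joint entropy of all shares rather than the largest share. Its proof adapts the lexicographic product argument of Blasiak, Kleinberg, and Lubetzky \cite{bkl} for index coding, from which the constant $45/11$ also comes.

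\begin{proposition}\label{prop:gain}
For every $m\ge1$ there are an access structure $\Gamma$, a polymatroid $f_0$ realizing it, and a program of $10m+1$ copy steps such that every solution $f$ realizing $\Gamma$ has $f(P)\ge(45/44)^m f_0(P)$.
\end{proposition}
\begin{IEEEproof}
Let $\nu$ be the rank function of the V\'amos matroid. Its ground set $Q$ consists of four pairs $a,b,c,d$ of rank $2$. A union of two pairs has rank $3$, except that $\nu(a\cup b)=4$, and larger unions have rank $4$. The Zhang--Yeung inequality
\begin{multline*}
I_g(a;b)+I_g(a;c\cup d)+3I_g(c;d|a)\\{}+I_g(c;d|b)-2I_g(c;d)\ge0
\end{multline*}
holds for every polymatroid $g$ that has a copy of $a$ over $c\cup d$ \cite{dfz}. When its left-hand side is expanded in the values of $g$, the positive coefficients sum to $11$. Its value at $\nu$ is $-1$.

Suppose that such a $g$ has $g(x|K)\ge\lambda$ whenever $\nu(x|K)=1$, and put $\eta=g(Q)-4\lambda$. The chain rule gives $\lambda\nu(J)\le g(J)\le\lambda\nu(J)+\eta$ for all $J\subseteq Q$. Hence $0\le-\lambda+11\eta$, that is,
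\begin{equation}\label{eq:vamos}
g(Q)\ge\tfrac{45}{11}\lambda.
\end{equation}

We define matroids $r_k$ on $Q^k$. Let $r_0$ have one element, of rank $1$, and put
\[
r_k(S)=\min_{J\subseteq Q}\Big(4^{k-1}\nu(J)+\sum_{x\notin J}r_{k-1}(S_x)\Big),
\]
where $S_x=\{y:(x,y)\in S\}$. The minimized expression is submodular in the pair $(S,J)$, so $r_k$ is submodular. It is a matroid of rank $4^k$. If $\nu(x|K)=1$, then the set $(K\times Q^{k-1})\cup(\{x\}\times S')$ has rank $4^{k-1}\nu(K)+r_{k-1}(S')$; the minimum is attained at $J=K$.

Let $P=Q^m$, and let $\Gamma$ consist of the spanning sets of $r_m$. It is realized by the free extension of $r_m$, given by $f_0(A)=r_m(A)$ and $f_0(A\cup0)=\min\{r_m(A)+1,4^m\}$. We have $f_0(P)=4^m$.

A \emph{path} of length $k\le m$ is a sequence of pairs $(K_i,x_i)$, $1\le i\le k$, with $\nu(x_i|K_i)=1$. It defines the sets
\begin{align*}
B&=\{(x_1,\dots,x_k)\}\times Q^{m-k},\\
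C&=\bigcup_{i\le k}\{(x_1,\dots,x_{i-1})\}\times K_i\times Q^{m-i}.
\end{align*}
For $k<m$ and $J\subseteq Q$, let $B_J$ be the part of $B$ whose coordinate $k+1$ lies in $J$.

There are at most $2^{10m}$ paths of length less than $m$. Each of the first $10m$ steps of our program copies all current variables over the empty set. This produces $2^{10m}$ independent replicas of $E_0$, and we assign a separate replica to each such path. The last step copies the sets $B_a$ over the union of the sets $C\cup B_{c\cup d}$, each taken in its own replica. Since the replicas are independent, each clone is also a copy of its $B_a$ over its own $C\cup B_{c\cup d}$. So in any solution $f$, each polymatroid $g(J)=f(B_J|C)$ has a copy of $a$ over $c\cup d$.

Let $f$ realize $\Gamma$. We show that $f(B|C)\ge(45/11)^{m-k}$ for every path, by downward induction on $k$. For $k=m$, the set $B$ is a single element $y$, and the rank formula above gives $r_m(y|C)=1$. Extend $C$ to a hyperplane $C'$ that avoids $y$. Then $C'\notin\Gamma$ and $C'\cup y\in\Gamma$, so $f(y|C)\ge f(y|C')\ge1$. For $k<m$, the paths one step longer give the hypothesis of \eqref{eq:vamos} with $\lambda=(45/11)^{m-k-1}$. The empty path gives $f(P)\ge(45/11)^m$.
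\end{IEEEproof}

\section{Common Informations}\label{sec:ci}

For linear schemes, the programs of \cite{fkmp} use common information steps. Our models do not support these steps, so we need a different argument.

\begin{theorem}\label{th:ci}
If $\Pi$ consists of $t$ common information steps, then for every access structure $\Gamma$ on $n$ parties,
\[
\val(\Gamma,\Pi)\le 2(2t+1)\,12^t\,n.
\]
\end{theorem}
\begin{IEEEproof}
Fix a finite field with more than $n$ elements. For a family of subspaces $W_x$, write $W_A=\sum_{x\in A}W_x$. Every family $(W_x)_{x\in E_0}$ gives a solution $A\mapsto\dim W_A$ of $\Pi$, if we put $W_z=W_X\cap W_Z$ at each step.

We start from the scheme of \cite{isn}. Let $\mathcal{T}$ be the family of complements of the sets not in $\Gamma$, and take a basis $(e_T)_{T\in\mathcal{T}}$. Let $W_i$ be spanned by the $e_T$ with $i\in T$, and let $W_0$ be spanned by $\sum_Te_T$. The resulting solution $p$ realizes $\Gamma$. Let $(W'_x)$ and $p'$ be the subspaces and the solution obtained when $W_0$ is replaced by zero.

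The difference $\Delta=p-p'$ is small. Indeed, $W'_x\subseteq W_x$ for all $x$, so $0\le\Delta(A)\le\sum_{x\in A}\Delta(x)$. At each step, $W_z/W'_z$ embeds in $W_X/W'_X\oplus W_Z/W'_Z$, so $\Delta(z)\le\Delta(X)+\Delta(Z)$. Thus $\sum_x\Delta(x)$ starts at $1$ and at most triples at each step. Hence $0\le\Delta\le3^t$.

We will construct a solution $g$ with $g(0)=0$ and $g(i)\le(2t+1)4^tn$ for $i\in P$, such that
\begin{equation}\label{eq:slack}
I_{p'}(u;v|K)>0\quad\Longrightarrow\quad I_g(u;v|K)\ge1.
\end{equation}
Then $f=\Delta+2\cdot3^tg$ satisfies the equations of $\Pi$. It is a polymatroid: if $I_{p'}(u;v|K)=0$, then $I_\Delta(u;v|K)=I_p(u;v|K)\ge0$, and otherwise we use $I_\Delta(u;v|K)\ge-2\cdot3^t$ and \eqref{eq:slack}. Also $f(0|A)=p(0|A)$ and $f(i)=2\cdot3^tg(i)$ for $i\in P$, which proves the theorem.

Let $C_1,\dots,C_{2t}$ be the intersections with $P$ of the arguments of all steps. For $J\subseteq\{1,\dots,2t\}$ and $1\le k\le n$, put $Q=P\setminus\bigcup_{j\notin J}C_j$ and distribute a random field element $\xi$ as follows. For each $j\in J$ with $C_j\cap Q\ne\emptyset$, split $\xi$ into additive shares among $C_j\cap Q$. In addition, share $\xi$ among $Q$ by Shamir's scheme \cite{shamir} with threshold $k$. All sharings use independent randomness.

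The shares are linear forms in $\xi$ and the randomness. Let $L_i$ be the span of the forms given to party $i$, and let $L_0=0$. This family gives a solution $g_{J,k}$ with $g_{J,k}(i)\le2t+1$. We put $g=\sum_{J,k}g_{J,k}$.

It remains to prove \eqref{eq:slack}. All $W'_x$ are coordinate subspaces. For $T\in\mathcal{T}$, let $\bar T$ be the set of variables $x$ with $e_T\in W'_x$. Then $\bar T\cap E_0=T$, and a new variable lies in $\bar T$ if and only if both its arguments meet $\bar T$. If $I_{p'}(u;v|K)>0$, then there is a $T$ with $u,v\in\bar T$ and $K\cap\bar T=\emptyset$.

Take $J=\{j:C_j\cap T\ne\emptyset\}$ and $k=|K\cap Q|+1$. We have $\emptyset\ne T\subseteq Q\setminus K$, so $k\le n$. We show that, for this choice, $\xi$ lies in $L_{K\cup u}$ and in $L_{K\cup v}$ but not in $L_K$. This gives $I_{g_{J,k}}(u;v|K)\ge1$.

By induction, $\xi\in L_z$ for every new variable $z\in\bar T$. Indeed, each argument of $z$ contains an earlier such variable or a set $C_j$ with $j\in J$. If $u$ is a party, then $K\cup u$ contains $k$ members of $Q$. So $\xi\in L_{K\cup u}$ in both cases, and the same holds for $v$.

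Finally, there is an outcome with $\xi=1$ in which all shares of the parties in $K$ are zero. In each additive sharing we give the value $1$ to a member of $T$, and in Shamir's scheme we prescribe only $k-1$ zeros. By induction, $L_z$ vanishes on this outcome for every new variable $z\notin\bar T$. Indeed, one argument of $z$ is disjoint from $\bar T$, and the parties in this argument lie outside $Q$ and hold nothing. Hence $L_K$ vanishes on this outcome, and $\xi\notin L_K$.
\end{IEEEproof}

\begin{remark}
Khazaei \cite{khazaei} gives explicit access structures whose multilinear information ratio is $2^{\Omega(n)}$ over every finite field. By Theorem~\ref{th:ci}, a program with $o(n)$ common informations misses this value by an exponential factor. Unlike the cubic ceiling of \cite{mpy}, the theorem concerns one program at a time, since the solution depends on $\Pi$.
\end{remark}

\section{Conclusion and perspectives}

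\paragraph{The shape of a strong proof}
Our results say where not to look for large lower bounds. Cloning more variables per step, imposing the symmetries of the access structure, and running many short programs side by side cannot give more than a linear bound. A superpolynomial bound from the Copy Lemma must use clones in the arguments of further copies, to unbounded depth. It must also copy over some bases that contain neither the secret nor a qualified set.

\paragraph{Sharpness}
We do not know whether depth $D$ can certify $n^{\Omega(D)}$, or whether the factor $2^t$ in Theorem~\ref{th:steps} can be replaced by a polynomial in $t$. For the joint entropy of the shares, the largest gain of $t$ copy steps over the Shannon bound lies between an exponential and a double exponential in $t$.

\paragraph{Other extension rules}
Our theorems do not cover the general maximum entropy method \cite{csirmaz-survey}, programs that mix common informations with copy steps, or unboundedly many common informations of bounded depth. It would be interesting to find models for these rules as well.

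\begin{thebibliography}{99}

\bibitem{zy} Z.~Zhang and R.~W.~Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.

\bibitem{dfz} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Non-Shannon information inequalities in four random variables,'' arXiv:1104.3602, 2011.

\bibitem{csirmaz-survey} L.~Csirmaz, ``Exploring the entropic region,'' arXiv:2509.12439, 2025.

\bibitem{khazaei} S.~Khazaei, ``Rank measures and exponential lower bounds for multilinear secret sharing,'' Cryptology ePrint Archive, Paper 2026/1769, 2026.

\bibitem{williamson} C.~Williamson, ``Secret sharing at the Shannon ceiling,'' arXiv:2608.17047, 2026.

\bibitem{csirmaz} L.~Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol.~10, no.~4, 1997.

\bibitem{bo} A.~Beimel and I.~Orlov, ``Secret sharing and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, 2011.

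\bibitem{mpy} S.~Mart\'{\i}n, C.~Padr\'o, and A.~Yang, ``Secret sharing, rank inequalities, and information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, 2016.

\bibitem{fkmp} O.~Farr\`as, T.~Kaced, S.~Mart\'{\i}n, and C.~Padr\'o, ``Improving the linear programming technique in the search for lower bounds in secret sharing,'' in \emph{Proc. EUROCRYPT}, 2018.

\bibitem{gr} E.~G\"urp{\i}nar and A.~Romashchenko, ``How to use undiscovered information inequalities: Direct applications of the Copy Lemma,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:1901.07476.

\bibitem{hrushovski} E.~Hrushovski, ``A new strongly minimal set,'' \emph{Ann. Pure Appl. Logic}, vol.~62, no.~2, 1993.

\bibitem{bfp} M.~Bamiloshin, O.~Farr\`as, and C.~Padr\'o, ``A note on extension properties and representations of matroids,'' arXiv:2306.15085, 2023.

\bibitem{book} L.~Csirmaz, ``Book inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

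\bibitem{kaced} T.~Kaced, ``Equivalence of two proof techniques for non-Shannon-type inequalities,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{mc} F.~Mat\'u\v{s} and L.~Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.

\bibitem{chang} J.~Chang, ``Improved bounds on the Ingleton score of four random variables,'' arXiv:2610.05168, 2026.

\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{isn} M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987.

\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, 1979.

\end{thebibliography}

\end{document}
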